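\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{algorithm}[thm]{Algorithm}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\intr}{int}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title[Lower bounds for aggregation]{Lower bounds for aggregation in the von Neumann algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The von Neumann algorithm can be strengthened by projecting the origin onto the convex hull of $N$ stored points, which are aggregated to make room for new ones. We prove lower bounds for every aggregation strategy, even one that knows the whole input. We assume that the projections are exact, that the most violated column enters, and that the first column is the starting point. For $m>6N$, there is a feasible system $A^Ty>0$ with $m$ unknowns and fewer than $2m$ inequalities on which $N$ points force at least $2^{m/(12N)}$ iterations, while $12N$ points allow fewer than $2m$. These matrices can have exponentially long entries. With entries of $O(m^3)$ bits, we obtain systems on which $o(m/\log m)$ points force superpolynomially many iterations, while $O(m/\log m)$ points allow fewer than $2m$. In all our examples the columns have very different lengths.
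\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Given $A\in\R^{m\times n}$, exactly one of the two systems
\begin{subequations}
\begin{gather}
A^Ty>0,\label{eq:sep}\\
Ax=0,\quad \mathbf 1^Tx=1,\quad x\geq0\label{eq:feas}
\end{gather}
\end{subequations}
has a solution. If $S$ denotes the convex hull of the columns of $A$, then \eqref{eq:feas} is solvable precisely when $0\in S$.

The von Neumann algorithm \cite{Dan92} stores one point $y\in S$. It finds a column $a$ minimizing $a^Ty$ and moves to the point of the segment $[y,a]$ nearest to the origin. When \eqref{eq:sep} is feasible, put
\[
\rho(A):=\max_{\|y\|=1}\ \min_{a}\ \frac{a^Ty}{\|a\|},
\]
where $a$ ranges over the columns. For columns of unit length, the algorithm solves \eqref{eq:sep} in $O(1/\rho(A)^2)$ iterations \cite{EF00}. The ellipsoid method and the rescaled perceptron algorithm \cite{DV08} take time polynomial in $m$, $n$ and $\log(1/\rho(A))$, but they store an $m\times m$ matrix.

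Pang \cite{Pan14} proposed to replace the segment by the convex hull of a set of stored points. When this set becomes too large, some of its points are \emph{aggregated}, that is, replaced by a convex combination. That paper treats general conic systems. It proves finite termination when $0\in\intr(S)$ and all points are kept. It also proves linear convergence when $m=2$ and $0\in\partial S$, in which case two stored points suffice. Several aggregation strategies are compared there numerically, with the comment that better ones may exist, and the analysis of stored sets of moderate size is left open.

Aggregation has a long history in bundle methods \cite{Kiw83}. The general complexity estimates for these methods are the same for two cuts as for all cuts \cite{DR17,DG23}. Lin and Zhang \cite{LZ26} recently proved a linear rate under quadratic growth when the bundle is at least as large as the number of smooth pieces of the objective. They do not address whether so large a bundle is needed.

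We know of three kinds of related lower bounds. The first concerns particular methods: the Frank--Wolfe algorithm \cite{CC68}, Wolfe's nearest point algorithm with the minimum norm insertion rule \cite{DHR20}, and subspace methods with prescribed kinds of memory \cite{KDG26}. The second is the sparsity bound \cite{Jag13}. It holds for every strategy, but only for the first $m$ iterations, and it does not distinguish small memory from large. The third consists of tradeoffs between oracle calls and \emph{bits} of memory \cite{MSSV22,Bla24,YB26}. These allow arbitrary queries, and in \cite{Bla24} they give nearly quadratic dependence on the inverse accuracy. They rest on the algorithm's lack of information, so they say nothing about a strategy that can read $A$.

It is therefore natural to ask whether a well chosen aggregation strategy can make a small number of stored points as effective as a large number.

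\subsection{Contributions of this paper}

We show that it cannot, in the worst case. Our results concern Algorithm \ref{alg:vN}, which starts at the first column, lets the most violated column enter, and projects exactly onto the convex hull of at most $N$ stored points. The new stored points may be any convex combinations of the old ones and the entering column, as long as the result is no worse than a von Neumann step. No limit is placed on the information or the computation used to choose them.

For $b\geq6$ and $K\geq1$ we construct an explicit matrix $A(b,K)$, with $m=bK+1$ rows and $2m-1$ columns, for which \eqref{eq:sep} is feasible. Theorem \ref{thm:lower} shows that every strategy with $N\leq b/6$ points needs at least
\[
\max\{2,\ b/(4N)\}^K
\]
iterations on it. Theorem \ref{thm:upper} gives a strategy with $2b$ points that needs fewer than $2m$. So the amount of memory that this matrix requires is determined up to a factor of $12$.

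Taking $b=6N$ gives a lower bound of $2^{m/(12N)}$ iterations (Corollary \ref{cor:exp}), on matrices whose entries can be exponentially long. Taking $K$ of order $\log m$ gives entries of polynomial length, and shows that no strategy with $o(m/\log m)$ points is polynomial in the size of the input and $\log(1/\rho(A))$ (Corollary \ref{cor:poly}). Corollary \ref{cor:feas} carries the lower bound over to the cases $0\in\intr(S)$ and $0\in\partial S$ studied in \cite{Pan14}. The construction needs columns of very different lengths, and we prove nothing for normalized columns.

The counting scheme in our proof comes from time--space tradeoffs in pebbling \cite{Tom80,LT82}. Nested levels of constraints with shrinking tolerances are also used by Blanchard \cite{Bla24}. As noted in \cite[Section 3.1]{Bla24}, such arguments must deal with near ties, which allow a low dimensional family of queries to reveal many constraints. There the remedy is an oracle that changes over time. Our matrix is fixed, and we use the optimality of the projection instead (Lemma \ref{lem:weight}).

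\subsection{Notation}

The norm $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices. We write $\sigma_1(M)\geq\sigma_2(M)\geq\cdots$ for the singular values of a matrix $M$. For a compact convex set $D$, the point of $D$ nearest to the origin is $P_D(0)$, and its norm is $d(0,D)$. The first column of $A$ is $a_0$, and $\min_a$ is a minimum over all columns.

\section{Algorithm}

We first state the algorithm, in a form that leaves the aggregation step as free as we can.

\begin{algorithm}\label{alg:vN}
(von Neumann algorithm with memory $N$) The input is a matrix $A$ and an integer $N\geq1$.

\smallskip\upshape
01\quad Set $C_0=\{a_0\}$ and $i=0$.

02\quad Loop

03\qquad Let $y_i=P_{\conv(C_i)}(0)$.

04\qquad Let $s_{i+1}$ be a column $a$ minimizing $a^Ty_i$.

05\qquad If $s_{i+1}^Ty_i>0$ or $y_i=0$, then stop.

06\qquad \textbf{(Aggregation)} Choose $C_{i+1}\subset\conv(C_i\cup\{s_{i+1}\})$ such that

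07\qquad\quad $1\leq|C_{i+1}|\leq N$ and $d(0,\conv(C_{i+1}))\leq d(0,[y_i,s_{i+1}])$.

08\qquad $i\leftarrow i+1$

09\quad end loop
\end{algorithm}

A \emph{run with memory $N$} is any sequence of choices in lines 4 and 6. If the run does not stop at time $i$, we say that $s_{i+1}$ \emph{enters at time $i$}. Its number of iterations is the value of $i$ at which it stops, or $\infty$. A lower bound for all runs applies to every aggregation strategy, deterministic or randomized, and to every way of breaking ties.

\begin{prop}\label{prop:facts}
(Facts about Algorithm \ref{alg:vN})
\begin{enumerate}
\item If $i\leq i'$, then $\conv(C_{i'})\subset\conv(C_i\cup\{s_{i+1},\dots,s_{i'}\})$ and $\|y_{i'}\|\leq\|y_i\|$.
\item If $C$ is finite and $y=P_{\conv(C)}(0)$, then $c^Ty\geq\|y\|^2$ for all $c\in\conv(C)$. Equality holds if $c$ has positive weight in a representation of $y$ as a convex combination of points of $C$.
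\item Let $s$ enter at time $i$, and let $\gamma=y_i^T(y_i-s)$ and $\tau=\gamma/\|s-y_i\|^2$. Then $\gamma\geq\|y_i\|^2$,
\[
P_{[y_i,s]}(0)=(1-\tau)y_i+\tau s\quad\text{and}\quad\|y_i\|^2-\|y_{i+1}\|^2\geq\frac{\gamma^2}{\|s-y_i\|^2}.
\]
\item A run that always takes $C_{i+1}=C_i\cup\{s_{i+1}\}$ has at most $n-1$ iterations.
\end{enumerate}
\end{prop}

\begin{proof}
Part (1) follows from lines 6 and 7, and (2) is the optimality condition for a projection. In (3) we have $s^Ty_i\leq0$. Hence $\gamma\geq\|y_i\|^2>0$ and $\|s-y_i\|^2-\gamma=\|s\|^2-s^Ty_i\geq0$. So the minimizing step $\tau$ along the line through $y_i$ and $s$ lies in $(0,1]$, and it reduces the squared norm by $\gamma^2/\|s-y_i\|^2$. For (4), an entering column is not in $C_i$, by (2).
\end{proof}

\subsection{Aggregation strategies}

We call a run \emph{lossless} if $\conv(C_{i+1})$ always contains the projection of $0$ onto $\conv(C_i\cup\{s_{i+1}\})$. The inequality on distances in line 7 is then automatic. Our lower bound holds for all runs, and the run in our upper bound is lossless.

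\begin{rem}
(Strategies that are covered) The choice $C_{i+1}=\{P_{[y_i,s_{i+1}]}(0)\}$ is the von Neumann algorithm. The procedures in \cite[Remarks 2.6 and 2.7]{Pan14} project, discard points of weight zero, and merge two points in proportion to their weights. They give lossless runs, and the method called $A_{N+1}$ in \cite[Section 5]{Pan14} has memory $N$. Line 6 allows much more. For example, a strategy may solve \eqref{eq:sep} by other means beforehand, and keep points of weight zero because it knows that they will be useful later.
\end{rem}

\begin{rem}\label{rem:not}
(Variants that are not covered) The general algorithm in \cite{Pan14} also allows any column with $a^Ty_i\leq0$ to enter. It further allows the projection to be abandoned early while all points stay in storage. Our proof uses the minimality in lines 3 and 4, so it does not cover all runs of these variants. The theorems of \cite{Pan14} use lines 3 and 4 as we state them.
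\end{rem}

\section{Analysis of Algorithm \ref{alg:vN}}

In this section we construct the matrices and prove the lower bound.

\subsection{The matrices}

Fix integers $b\geq6$ and $K\geq1$, and let $m=bK+1$. We write a vector in $\R^m$ as
\[
y=(h(y),y^{(1)},\dots,y^{(K)}),\qquad h(y)\in\R,\quad y^{(k)}\in\R^b.
\]
We call $y^{(k)}$ the $k$th \emph{block} of $y$, and set $y^{(K+1)}=0$. The corresponding unit vectors are $e_0$ and $e_{k,j}$, with $e_{K+1,j}=0$.

Let $G$ be the $b\times b$ matrix with entries $G_{rj}=r^{j-1}$ and columns $g_1,\dots,g_b$, and let $\Gamma=b^b$. Then $\|g_j\|_1\leq\Gamma$, and each submatrix of $G$ has norm at most $\Gamma$. By Descartes' rule of signs, a nonzero polynomial with at most $p$ terms has fewer than $p$ positive roots. So each $p\times p$ submatrix $H$ of $G$ is nonsingular. Its determinant is an integer, which gives
\begin{equation}\label{eq:H}
\|H^{-1}\|\leq\Gamma^{p-1}.
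\end{equation}
Let $R_0=\Gamma^b$, and for $k\geq1$ let
\[
R_k=R_{k-1}^{10},\qquad\omega_k=R_{k-1}^3,\qquad L_k=R_{k-1}^9,\qquad\eta_k=\omega_k/L_k=R_{k-1}^{-6}.
\]

\begin{defn}
The matrix $A(b,K)$ has first column $a_0=e_0-\frac1b\sum_{j=1}^be_{1,j}$. Its other $2bK$ columns are
\[
a_{k,j}^{\pm}=\omega_ke_0\pm L_k\Big(e_{k,j}-\sum_{r=1}^bG_{rj}e_{k+1,r}\Big),\qquad1\leq k\leq K,\quad1\leq j\leq b.
\]
We say that $a_{k,j}^\pm$ has \emph{level} $k$ and \emph{index} $j$. Larger levels are called \emph{deeper}.
\end{defn}

For any $y$ we have
\begin{equation}\label{eq:ip}
y^Ta_{k,j}^\pm=\omega_kh(y)\pm L_k\big(y_j^{(k)}-g_j^Ty^{(k+1)}\big).
\end{equation}
Since $R_{k-1}\geq\Gamma^6$, the parameters satisfy
\begin{equation}\label{eq:par}
\|a_{k,j}^\pm\|+2\leq R_k,\qquad L_k\Gamma\leq R_k,\qquad5\Gamma\eta_{k+1}\leq\eta_k.
\end{equation}
Every column has $h(a)\geq1$. Hence $e_0$ solves \eqref{eq:sep}, and
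\begin{equation}\label{eq:rho}
\log_2\big(1/\rho(A(b,K))\big)\leq\log_2R_K=10^Kb^2\log_2b.
\end{equation}

\begin{thm}\label{thm:lower}
(Lower bound for all strategies) Let $1\leq N\leq b/6$ and $\nu=\lfloor b/(2N)\rfloor-1$. Every run of Algorithm \ref{alg:vN} with memory $N$ on $A(b,K)$ satisfies
\[
\min_aa^Ty_i<-2\quad\text{for all }i<2N\nu^K.
\]
In particular, it has at least $2N\nu^K\geq\max\{2,b/(4N)\}^K$ iterations.
\end{thm}

The idea is as follows. Deeper columns are so much longer that line 4 selects level $k$ only when all deeper blocks are nearly zero. A column of level $k$ that enters disturbs block $k+1$, and $N$ stored points cannot repair $2N$ independent disturbances. So most of level $k+1$ has to enter again after every $2N$ indices of level $k$. The components $\omega_ke_0$ limit the weight that deep columns can carry, and this prevents a strategy from using them to undo a step at level $k$.

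\subsection{Estimates on the iterates}

The first two lemmas hold for every run on $A(b,K)$, whatever its memory.

\begin{lem}\label{lem:basic}
(Size of the iterates and of the weights) At every time $i$,
\[
1\leq h(y_i)\leq\|y_i\|\leq\sqrt{1+1/b}\quad\text{and}\quad a_0^Ty_i>0.
\]
If $y_i$ is written as a convex combination of points of $S$, then the columns of level at least $k$ among these points have total weight at most $1/\omega_k$.
\end{lem}

\begin{proof}
We have $h\geq1$ on $S$ and $\|y_i\|\leq\|a_0\|=\sqrt{1+1/b}$. It follows that $\|y_i^{(1)}\|^2\leq1/b$, so $a_0^Ty_i\geq1-1/b$. If the total weight in question is $M$, then
\[
1+M(\omega_k-1)\leq h(y_i)\leq1+\frac1{2b},
\]
and so $M\leq1/\omega_k$.
\end{proof}

In particular $a_0$ never enters, and a run can stop only by solving \eqref{eq:sep}.

\begin{lem}\label{lem:small}
(Deeper blocks are small) Let $0\leq k\leq K$. If $\min_aa^Ty_i\geq-2R_k$, then
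\[
\|y_i^{(l)}\|_\infty\leq5\eta_l\quad\text{for all }l>k.
\]
The hypothesis holds if the minimum is at least $-2$, or if it is attained by a column of level at most $k$.
\end{lem}

\begin{proof}
Write $y=y_i$, and let $k<l\leq K$, so that $R_k\leq\omega_l$. Applying \eqref{eq:ip} with both signs gives
\[
L_l\big|y_j^{(l)}-g_j^Ty^{(l+1)}\big|\leq\omega_lh(y)+2R_k\leq4\omega_l.
\]
Hence $\|y^{(l)}\|_\infty\leq4\eta_l+\Gamma\|y^{(l+1)}\|_\infty$. The bound follows from \eqref{eq:par} by downward induction on $l$, starting with $y^{(K+1)}=0$. The last statement follows from $\|y\|\leq2$ and \eqref{eq:par}.
\end{proof}

For the rest of this section, fix a run with memory $N\leq b/6$. Let $T$ be the first time with $\min_aa^Ty_T\geq-2$. We must show that $T\geq2N\nu^K$, so we may assume that $T$ is finite. For $i<T$, let $\ell(i)$ be the level of the column that enters at time $i$, and put $\ell(T)=0$. Lemma \ref{lem:small} gives
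\begin{equation}\label{eq:quiet}
\ell(i)\leq k\quad\Longrightarrow\quad\|y_i^{(k+1)}\|_\infty\leq5\eta_{k+1}.
\end{equation}

A strategy may lower the weight of a column after it has entered. The next lemma shows that the weight cannot become very small while only deeper columns enter.

\begin{lem}\label{lem:weight}
(An entering column keeps its weight) Let $t<t'\leq T$. Suppose that $\ell(t)=k$ and that $\ell(i)>k$ for $t<i<t'$. Then $y_{t'}$ is a convex combination
\begin{equation}\label{eq:rep}
y_{t'}=\beta c+\tau s_{t+1}+\sum_a\mu_aa,
\end{equation}
where $c\in\conv(C_t)$, the sum is over the columns $s_{t+2},\dots,s_{t'}$, and $\tau\geq R_k^{-3}$.
\end{lem}

\begin{proof}
A representation \eqref{eq:rep} exists by Proposition \ref{prop:facts}(1). Put $y=y_t$, $\gamma=y^T(y-s_{t+1})$ and $M=\sum_a\mu_a$. By Proposition \ref{prop:facts}(3) and \eqref{eq:par}, we have $\gamma\geq1$ and
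\[
\|y\|^2-\|y_{t'}\|^2\geq\|y\|^2-\|y_{t+1}\|^2\geq\gamma^2/R_k^2.
\]
We now bound the same decrease from above. Line 3 gives $y^T(y-c)\leq0$, and line 4 gives $y^T(y-a)\leq\gamma$ for every column $a$. Therefore
\[
\|y\|^2-\|y_{t'}\|^2\leq2y^T(y-y_{t'})\leq2(\tau+M)\gamma.
\]
The two bounds give $\tau+M\geq1/(2R_k^2)$. The columns in the sum have level at least $k+1$, so $M\leq1/\omega_{k+1}=R_k^{-3}$ by Lemma \ref{lem:basic}. As $R_k\geq4$, we obtain $\tau\geq R_k^{-3}$.
\end{proof}

\subsection{Counting the iterations}

Let $p=2N$. For $t_0\leq t_1\leq T$, we say that the index $j$ of level $k$ \emph{appears} in $[t_0,t_1)$ if $a_{k,j}^+$ or $a_{k,j}^-$ enters at some time $i$ with $t_0\leq i<t_1$.

\begin{defn}
An interval $[t_0,t_1)$ is a \emph{$k$-window} if $\ell(t_1)\leq k$ and exactly $p$ different indices of level $k$ appear in it.
\end{defn}

The following is the only place where the bound on the memory is used.

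\begin{prop}\label{prop:window}
(A window contains most of the next level) If $1\leq k<K$, then at least $b-p+1$ different indices of level $k+1$ appear in every $k$-window.
\end{prop}

\begin{proof}
Let $[t_0,t_1)$ be a $k$-window, and suppose instead that there is a set $I$ of $p$ indices of level $k+1$, none of which appears. Define
\[
\pi:\R^m\to\R^p,\qquad\pi y=\big(y_r^{(k+1)}\big)_{r\in I}.
\]
Let $j_1,\dots,j_p$ be the indices of level $k$ in the window, and let $\theta_1<\dots<\theta_p$ be the times of their first appearances in it. Let $H$ be the submatrix of $G$ with rows $I$ and columns $j_1,\dots,j_p$, in this order, and write $H_q$ for its $q$th column.

Only columns of levels $k$ and $k+1$ are nonzero in block $k+1$. Those of level $k+1$ that enter in the window vanish on $I$. So every column that enters in the window is mapped to $0$ by $\pi$, except that
\begin{equation}\label{eq:pi}
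\pi a_{k,j_q}^\pm=\mp L_kH_q.
\end{equation}
Let $\theta_q'$ be the first time after $\theta_q$ with $\ell(\theta_q')\leq k$. It exists and is at most $t_1$, because $\ell(t_1)\leq k$. Let $Y$ be the $p\times p$ matrix with columns $\pi y_{\theta_q'}$. By \eqref{eq:quiet},
\begin{equation}\label{eq:Y}
\|Y\|\leq5p\,\eta_{k+1}.
\end{equation}

\textbf{Claim: $Y=V+L_kHB$, where $V$ has rank at most $N$, and $B$ is upper triangular with $|B_{qq}|\geq R_k^{-3}$ and $\sum_{q'}|B_{q'q}|\leq1$ for all $q$.}

Apply Lemma \ref{lem:weight} with $t=\theta_q$ and $t'=\theta_q'$. The point $c$ in \eqref{eq:rep} is a convex combination of points of $C_{t_0}$ and of columns that entered in $[t_0,\theta_q)$. The columns of level $k$ among these have indices in $\{j_1,\dots,j_{q-1}\}$. Substitute this combination in \eqref{eq:rep}, apply $\pi$, and use \eqref{eq:pi}. The result is
\[
\pi y_{\theta_q'}=V_q+L_k\sum_{q'\leq q}B_{q'q}H_{q'},
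\]
where $V_q$ lies in the span of $\pi(C_{t_0})$, and $B_{q'q}$ is a signed sum of the weights on $a_{k,j_{q'}}^\pm$. The weights add up to at most $1$, and $|B_{qq}|=\tau\geq R_k^{-3}$. The span of $\pi(C_{t_0})$ has dimension at most $N$. This proves the claim.

By the claim, $B$ differs from a matrix of rank at most $N$ by $L_k^{-1}H^{-1}Y$. So \eqref{eq:H} and \eqref{eq:Y} give
\[
\sigma_{N+1}(B)\leq5p\,\Gamma^{p-1}\eta_{k+1}/L_k.
\]
Also $\sigma_1(B)\leq\sqrt p$, since the columns of $B$ have norm at most $1$. Note that $5p^{3/2}\Gamma^{p-1}<\Gamma^b\leq L_k$. Recalling that $p=2N$, we get
\[
R_k^{-6N}\leq|\det B|\leq\big(\sigma_1(B)\,\sigma_{N+1}(B)\big)^N<\eta_{k+1}^N=R_k^{-6N},
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We find many disjoint $K$-windows in $[0,T)$.

\textbf{Claim 1: If $\ell(t_1)\leq k$ and at least $u$ different indices of level $k$ appear in $[t_0,t_1)$, then this interval contains $\lfloor u/p\rfloor$ disjoint $k$-windows.}

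Suppose that $u\geq p$. Let $\theta$ be the time at which the $p$th different index of level $k$ first appears, and let $\theta'\leq t_1$ be the first later time with $\ell(\theta')\leq k$. Then $[t_0,\theta')$ is a $k$-window, and at least $u-p$ indices of level $k$ appear in $[\theta',t_1)$. The claim follows by induction on $u$.

\textbf{Claim 2: All $b$ indices of level $1$ appear in $[0,T)$.}

Write $y_T$ as a convex combination of $a_0$ and the columns that have entered. By Lemma \ref{lem:basic}, the weight of $a_0$ is at least $1/2$. If the index $j$ of level $1$ did not appear, then the $j$th entry of $y_T^{(1)}$ would be at most $-1/(2b)$. This contradicts \eqref{eq:quiet} with $k=0$, as $5\eta_1<1/(2b)$.

By Claims 1 and 2, the interval $[0,T)$ contains at least $\nu$ disjoint $1$-windows. By Proposition \ref{prop:window} and Claim 1, each $k$-window with $k<K$ contains at least $\lfloor(b-p+1)/p\rfloor\geq\nu$ disjoint $(k+1)$-windows. Hence there are $\nu^K$ disjoint $K$-windows. Each has length at least $p$, so $T\geq2N\nu^K$. Finally, $x=b/(2N)$ is at least $3$, and so $\nu=\lfloor x\rfloor-1\geq\max\{2,x/2\}$.
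\end{proof}

\section{More on Algorithm \ref{alg:vN}}

We now show that aggregation is very effective on $A(b,K)$ once two levels fit in memory. We then choose $b$ and $K$.

\subsection{A fast strategy}

\begin{thm}\label{thm:upper}
(Memory $2b$ suffices) There is a lossless strategy for Algorithm \ref{alg:vN} with memory $2b$ that solves \eqref{eq:sep} for $A(b,K)$ in exactly $(b+1)K-1<2m$ iterations, however the ties in line 4 are broken.
\end{thm}

\begin{proof}
The strategy descends to level $K$ by von Neumann steps. It then works back up, replacing each level by aggregates that do not disturb the deeper blocks.

We first define these aggregates. Let $u_{K,j}=a_{K,j}^+$, and for $k<K$ let
\[
u_{k,j}=a_{k,j}^++\frac{L_k}{L_{k+1}}\sum_{r=1}^bG_{rj}u_{k+1,r}.
\]
Downward induction shows that
\begin{equation}\label{eq:u}
u_{k,j}=(\omega_k+\delta_{k,j})e_0+L_ke_{k,j},\qquad0\leq\delta_{k,j}\leq1/4.
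\end{equation}
Indeed, the terms in block $k+1$ cancel, and $\delta_{k,j}\leq2L_k\Gamma\eta_{k+1}\leq2R_k^{-5}$ by \eqref{eq:par}. The vector $u_{k,j}$ is a nonnegative combination of columns of level at least $k$, with total weight at least $1$. Let $d_{k,j}$ be $u_{k,j}$ divided by this weight. Put $D_k=\{d_{k,1},\dots,d_{k,b}\}$ and $D_{K+1}=\emptyset$. Then
\begin{equation}\label{eq:d}
d_{k,j}\in\conv(\{a_{k,j}^+\}\cup D_{k+1})\quad\text{and}\quad h(d_{k,j})\geq\omega_k.
\end{equation}

Call a vector \emph{nonpositive} if all entries of all its blocks are at most $0$.

\textbf{Claim 1: Let an iterate $y$ equal $P_{\conv(C)}(0)$, where $C$ consists of one nonpositive vector and of points of the form $a_{l,j}^+$ or $d_{l,j}$. Then $y$ is nonpositive, and no column $a_{l,j}^-$ enters at $y$.}

Suppose that $y_j^{(l)}>0$, with $l$ as large as possible. Then one of the points $c=a_{l,j}^+$ or $c=d_{l,j}$ lies in $C$ and has positive weight in $y$. So $c^Ty=\|y\|^2\leq2$. But block $l$ makes a positive contribution to $c^Ty$, and block $l+1$ is nonpositive in both vectors. Hence $c^Ty\geq h(c)h(y)\geq\omega_l>2$, which is impossible. So $y$ is nonpositive.

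If $a_{l,j}^-$ attains the minimum in line 4, then $\|y^{(l+1)}\|_\infty\leq5\eta_{l+1}$ by Lemma \ref{lem:small}. Now \eqref{eq:ip} and \eqref{eq:par} give $y^Ta_{l,j}^-\geq\omega_l-5L_l\Gamma\eta_{l+1}>0$, and the run stops. This proves Claim 1.

We also record a consequence of Lemma \ref{lem:small} and the inequality $R_{k-1}^{-2}/8>5\eta_k$.
\begin{itemize}
\item[$(*)$] If some entry of $y_i^{(k)}$ is at most $-R_{k-1}^{-2}/8$, then the run does not stop at time $i$, and the entering column has level at least $k$.
\end{itemize}

In the first $K-1$ iterations, the strategy stores only the new iterate.

\textbf{Claim 2: For $1\leq k\leq K$, the iterate $y_{k-1}$ is nonpositive, its blocks beyond $k$ vanish, and all entries of $y_{k-1}^{(k)}$ are at most $-R_{k-1}^{-2}$. For $k<K$, the column $s_k$ has the form $a_{k,j}^+$, and all entries of $y_k^{(k)}$ are at most $-R_{k-1}^{-2}/4$.}

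The first sentence holds for $y_0=a_0$. Assume that it holds for some $k<K$, and write $y=y_{k-1}$. Columns of level greater than $k$ have positive inner product with $y$. So by $(*)$ and Claim 1, some column $a_{k,j}^+$ enters. Then
\[
y_k=(1-\tau)y+\tau a_{k,j}^+,\qquad R_k^{-2}\leq\tau\leq1/2,
\]
by Proposition \ref{prop:facts}(3), \eqref{eq:par} and Lemma \ref{lem:basic}. This iterate is nonpositive by Claim 1. Its block $k+1$ is $-\tau L_kg_j$, and its later blocks vanish. This gives the first sentence for $k+1$.

In block $k$, the entries other than the $j$th are multiplied by $1-\tau\geq1/2$. The $j$th entry becomes $x=(1-\tau)y_j^{(k)}+\tau L_k$. Since $y_k^Ta_{k,j}^+=\|y_k\|^2<\omega_k$, formula \eqref{eq:ip} gives
\[
x<g_j^Ty_k^{(k+1)}=-\tau L_k\|g_j\|^2\leq-\tau L_k.
\]
Adding the two relations for $x$ yields $2x<(1-\tau)y_j^{(k)}$, so $x\leq y_j^{(k)}/4$. This proves Claim 2.

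The remaining iterations form stages $k=K,K-1,\dots,1$. Stage $k$ starts with the stored set $\{z\}\cup D_{k+1}$, where $z$ is the current iterate, and with
\begin{equation}\label{eq:inv}
z\text{ nonpositive},\qquad z^Ta_{l,j}^+>0\quad\text{for all }l>k\text{ and all }j.
\end{equation}
This holds for $k=K$ with $z=y_{K-1}$. During the stage, the strategy keeps these points and adds each entering column.

\textbf{Claim 3: The first $b$ columns to enter in stage $k$ are $a_{k,1}^+,\dots,a_{k,b}^+$, in some order.}

Suppose that the columns that have entered so far in this stage form a subset $E$ of $\{a_{k,1}^+,\dots,a_{k,b}^+\}$. Let $y$ be the projection of $0$ onto $\conv(\{z\}\cup D_{k+1}\cup E)$. By Claim 1, $y$ is nonpositive. We check that
\begin{equation}\label{eq:sat}
y^Ta_{l,j}^+>0\quad\text{if }l>k\text{ or }a_{l,j}^+\in E.
\end{equation}
For $a_{l,j}^+\in E$, this is Proposition \ref{prop:facts}(2). For $l>k+1$, the column $a_{l,j}^+$ has positive inner product with $z$ by \eqref{eq:inv}. It also has positive inner product with the points of $D_{k+1}\cup E$, because $h$ is the only coordinate in which both are nonzero. For $l=k+1$, we have $y^Td_{l,j}\geq\|y\|^2\geq1$, so $y^Tu_{l,j}\geq1$. Then \eqref{eq:ip} and \eqref{eq:u} give
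\[
y^Ta_{l,j}^+=y^Tu_{l,j}-\delta_{l,j}h(y)-L_lg_j^Ty^{(l+1)}\geq1-\tfrac12>0.
\]
This proves \eqref{eq:sat}.

Now suppose that $a_{k,j}^+\notin E$ for some $j$, and let $t=\min\{k,K-1\}$. Since $C_t=\{y_t\}$, the iterate $y$ is a convex combination of $y_t$ and the columns that entered from time $t$ on. The weight of $y_t$ is at least $1/2$ by Lemma \ref{lem:basic}. Each of these columns lies in $E$ or has level greater than $k$, so its $(k,j)$ coordinate is zero. Hence $y_j^{(k)}\leq-R_{k-1}^{-2}/8$ by Claim 2. By $(*)$, Claim 1 and \eqref{eq:sat}, the next column to enter is some $a_{k,j'}^+\notin E$. This proves Claim 3.

When the $b$th column enters, let $z'$ be the projection of $0$ onto the hull of $\{z\}\cup D_{k+1}\cup E$, and store $\{z'\}\cup D_k$. This step is allowed by \eqref{eq:d}, and it is lossless. By Claim 1 and \eqref{eq:sat}, the point $z'$ satisfies \eqref{eq:inv} for the next stage. No stored set has more than $1+b+(b-1)=2b$ points.

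After stage $1$, every column $a_{l,j}^+$ has positive inner product with the iterate. Neither $a_0$ nor a column $a_{l,j}^-$ can enter, so the run stops. It has made $(K-1)+bK$ iterations.
\end{proof}

\subsection{Consequences}

Appending zero rows to $A$, or multiplying $A$ by a positive number, does not change the number of iterations of a run. We use this to obtain integer matrices in every dimension.

\begin{cor}\label{cor:exp}
(Exponential gap between memory $N$ and $12N$) Let $N\geq1$ and $m>6N$. There is an integer matrix with $m$ rows and fewer than $2m$ columns, for which \eqref{eq:sep} is feasible, such that every run of Algorithm \ref{alg:vN} with memory $N$ has at least $2^{m/(12N)}$ iterations, and some lossless run with memory $12N$ has fewer than $2m$. Its entries have $O(10^{m/(6N)}N^2\log(2N))$ bits.
\end{cor}

\begin{proof}
Take $b=6N$ and $K=\lfloor(m-1)/b\rfloor$, and pad $b\,A(b,K)$ with zero rows. Then $K\geq1$ and $m\leq b(K+1)\leq12NK$. Apply Theorems \ref{thm:lower} and \ref{thm:upper}. The entries are at most $bR_K$ in absolute value.
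\end{proof}

\begin{cor}\label{cor:poly}
(Memory needed for a polynomial bound) For each $m\geq100$, there is an integer matrix $A_m$ with $m$ rows and fewer than $2m$ columns, for which \eqref{eq:sep} is feasible, with the following properties.
\begin{enumerate}
\item Its entries have $O(m^3)$ bits, and $\log(1/\rho(A_m))=O(m^3)$.
\item If $N\leq m/(12\log_{10}m)$, then every run of Algorithm \ref{alg:vN} with memory $N$ has at least
\[
\Big(\frac{m}{8N\log_{10}m}\Big)^{\lfloor\log_{10}m\rfloor}
\]
iterations. This is superpolynomial in $m$ if $N=o(m/\log m)$, and it is $m^{\Omega(\log m)}$ if $N\leq m^{1-\epsilon}$ for a fixed $\epsilon>0$.
\item Some lossless run with memory at most $2m/\lfloor\log_{10}m\rfloor$ has fewer than $2m$ iterations.
\end{enumerate}
\end{cor}

\begin{proof}
Take $K=\lfloor\log_{10}m\rfloor$ and $b=\lfloor(m-1)/K\rfloor$, and pad $b\,A(b,K)$ with zero rows. Then $m/(2K)\leq b\leq m/K$ and $10^K\leq m$. Part (1) follows from \eqref{eq:rho}. In (2) we have $b\geq6N$ and $b/(4N)\geq m/(8N\log_{10}m)$, so Theorem \ref{thm:lower} applies. Part (3) is Theorem \ref{thm:upper}.
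\end{proof}

We next turn to the case where \eqref{eq:feas} is feasible and the aim is to make $\|y_i\|$ small.

\begin{cor}\label{cor:feas}
(When $0\in\partial S$ or $0\in\intr(S)$) Append to $A(b,K)$ either the column $0$ or the column $-e_0$. Then $0\in\partial S$ or $0\in\intr(S)$, respectively. In both cases, a run of Algorithm \ref{alg:vN} that keeps all columns reaches $y_i=0$ in fewer than $2m$ iterations. In contrast, with $N$ and $\nu$ as in Theorem \ref{thm:lower}, every run with memory $N$ satisfies
\[
\|y_i\|>0.9\,\|y_0\|\quad\text{for all }i\leq2N\nu^K.
\]
\end{cor}

\begin{proof}
With the column $0$, we have $0\in S$ and $h\geq0$ on $S$, so $0\in\partial S$. With the column $-e_0$, the set $S$ contains $-e_0$, $\omega_1e_0$, and a positive multiple of each vector $\pm(e_{k,j}-\sum_rG_{rj}e_{k+1,r})$. These vectors span the orthogonal complement of $e_0$, so $0\in\intr(S)$. Since \eqref{eq:sep} is now infeasible, the second assertion follows from Proposition \ref{prop:facts}(4).

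Given a run with memory $N$, let $t\leq\infty$ be the first time at which it stops or the new column enters. Up to time $t$ it is a run on $A(b,K)$. So $\|y_i\|\geq1>0.9\|y_0\|$ for $i\leq t$, by Lemma \ref{lem:basic}. If $t$ is finite, the new column attains the minimum in line 4 at time $t$, and its inner product with $y_t$ is at least $-2$. Hence $t\geq2N\nu^K$ by Theorem \ref{thm:lower}.
\end{proof}

Corollary \ref{cor:feas} concerns bounds that are uniform over the instances. It does not exclude asymptotic linear convergence on a fixed polytope.

\begin{rem}
(Bundle methods) Let $f(x)=\max_aa^Tx$, over the columns of $A(b,K)$. Consider the proximal bundle method with center $0$, a fixed proximal parameter $\mu>0$, first cut $a_0^Tx$, and an oracle that returns an active piece of $f$. For the model $\max_{c\in C_i}c^Tx$, the trial point is $-y_i/\mu$ and the new cut is $s_{i+1}^Tx$. Suppose that each new model consists of at most $N\leq b/6$ convex combinations of the old cuts and the new cut. Suppose also, as is usual, that it majorizes the new cut and the aggregate cut $y_i^Tx$. Then $[y_i,s_{i+1}]\subset\conv(C_{i+1})$, so the sets $C_i$ form a run with memory $N$. Theorem \ref{thm:lower} gives $f(-y_i/\mu)>f(0)$ for $i<2N\nu^K$. Under a descent test, every such compression scheme therefore makes at least $2N\nu^K$ consecutive null steps, although $f$ has only $2m-1$ pieces.
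\end{rem}

\section{Conclusion}

For Algorithm \ref{alg:vN}, a better aggregation strategy cannot make up for a small memory. On the matrices of Corollary \ref{cor:poly}, the number of stored points needed for a polynomial number of iterations has order exactly $m/\log m$, however the points are chosen. If the entries may be exponentially long, then for a fixed memory $N$, raising it to $12N$ can reduce the number of iterations from exponential to linear.

Three questions remain. For entries of polynomial length, our bound is only quasipolynomial. The scales $R_k$ grow doubly exponentially because Lemma \ref{lem:weight} must control weights accumulated over the whole run, and we do not know whether this can be avoided. We also do not know whether a similar bound holds for columns of unit length. Finally, Lemma \ref{lem:weight} uses the exactness of the projection, so the variant in Remark \ref{rem:not} that abandons the projection early might do better with the same memory.

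\begin{thebibliography}{MSSV22}

\bibitem[Bla24]{Bla24} M. Blanchard, \emph{Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems}, arXiv:2404.06720 (2024).

\bibitem[CC68]{CC68} M.D. Canon and C.D. Cullum, \emph{A tight upper bound on the rate of convergence of the Frank--Wolfe algorithm}, SIAM J. Control \textbf{6} (1968), 509--516.

\bibitem[Dan92]{Dan92} G.B. Dantzig, \emph{An $\epsilon$-precise feasible solution to a linear program with a convexity constraint in $1/\epsilon^2$ iterations independent of problem size}, Technical report, Stanford University (1992).

\bibitem[DG23]{DG23} M. D\'iaz and B. Grimmer, \emph{Optimal convergence rates for the proximal bundle method}, SIAM J. Optim. \textbf{33} (2023), 424--454.

\bibitem[DHR20]{DHR20} J.A. De Loera, J. Haddock, and L. Rademacher, \emph{The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential}, SIAM J. Comput. \textbf{49} (2020), 138--169.

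\bibitem[DR17]{DR17} Y. Du and A. Ruszczy\'nski, \emph{Rate of convergence of the bundle method}, J. Optim. Theory Appl. \textbf{173} (2017), 908--922.

\bibitem[DV08]{DV08} J. Dunagan and S. Vempala, \emph{A simple polynomial-time rescaling algorithm for solving linear programs}, Math. Program. \textbf{114} (2008), 101--114.

\bibitem[EF00]{EF00} M. Epelman and R.M. Freund, \emph{Condition number complexity of an elementary algorithm for computing a reliable solution of a conic linear system}, Math. Program. \textbf{88} (2000), 451--485.

\bibitem[Jag13]{Jag13} M. Jaggi, \emph{Revisiting Frank--Wolfe: Projection-free sparse convex optimization}, International Conference on Machine Learning, 2013.

\bibitem[KDG26]{KDG26} I. Kuruzov, I. Dorofeev, and A. Gasnikov, \emph{Forgetting matters: when subspace optimization accelerates without the strong convexity parameter}, arXiv:2611.00727 (2026).

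\bibitem[Kiw83]{Kiw83} K.C. Kiwiel, \emph{An aggregate subgradient method for nonsmooth convex minimization}, Math. Program. \textbf{27} (1983), 320--341.

\bibitem[LT82]{LT82} T. Lengauer and R.E. Tarjan, \emph{Asymptotically tight bounds on time-space trade-offs in a pebble game}, J. ACM \textbf{29} (1982), 1087--1130.

\bibitem[LZ26]{LZ26} Z. Lin and Z. Zhang, \emph{Proximal bundle methods: Global linear convergence under piecewise smoothness and universal acceleration}, arXiv:2609.11480 (2026).

\bibitem[MSSV22]{MSSV22} A. Marsden, V. Sharan, A. Sidford, and G. Valiant, \emph{Efficient convex optimization requires superlinear memory}, Conference on Learning Theory, 2022.

\bibitem[Pan14]{Pan14} C.H.J. Pang, \emph{Improving the distance reduction step in the von Neumann algorithm}, arXiv:1408.3214 (2014).

\bibitem[Tom80]{Tom80} M. Tompa, \emph{Time-space tradeoffs for computing functions, using connectivity properties of their circuits}, J. Comput. System Sci. \textbf{20} (1980), 118--132.

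\bibitem[YB26]{YB26} J. Yu and M. Blanchard, \emph{Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems}, arXiv:2611.29320 (2026).

\end{thebibliography}

\end{document}
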